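# ON THE STOPPING OF A STOCHASTIC APPROXIMATION METHOD FOR THRESHOLD ELEMENTS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Fukamichi [5] applied the method of Robbins and Monro [12] to the following problem of pattern classification. Let $X$ be a bounded random vector in $\mathbb R^r$, let $\theta>0$, and suppose that $S=\{a\mid a\cdot X\ge\theta\ \text{a.s.}\}$ is nonempty. A point of $S$, called a vector of threshold elements, is sought from independent copies $X_n$ of $X$ by the algorithm

$$a_{n+1}=a_n+\gamma_n\xi_nX_n,\qquad \xi_n=1\{a_n\cdot X_n<\theta\}.\tag{1.1}$$

He proved that the distance from $a_n$ to $S$ tends to zero a.s. if the gains satisfy

$$\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty.\tag{1.2}$$

Here we ask whether $a_n$ ever *belongs* to $S$, so that the algorithm stops.

The answer depends on the dimension. After the preliminaries of Section 2, we obtain in Section 3 a local criterion of iterated logarithm type, with its exact constant. It applies when $r\ge2$ and $X$ has a continuous positive density on a smooth convex body of positive curvature. In that case, for regularly decreasing gains such that

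$$L=\lim_{n\to\infty} n\gamma_n^{(r+1)/2}(\log\log n)^{(r-1)/2}$$

exists, the algorithm stops a.s. from every starting point if and only if $L=\infty$. For these distributions, a.s. stopping from every starting point is compatible with (1.2) when $r=2$, and fails for every sequence (1.2) when $r\ge3$. In Section 4 we drop smoothness, and show that it fails for every sequence (1.2) whenever $r\ge5$ and $X$ has a log-concave density.

## § 2. Preliminaries and notations.

Throughout, $\|X\|\le\alpha$ a.s., $S\neq\emptyset$, and the gains are positive constants with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Square summability is not assumed. Let $K$ be the convex hull of the support of $X$, and put

$$p(a)=P\{a\cdot X<\theta\},\qquad D(a)=\max_{x\in K}(\theta-a\cdot x),\qquad \tau=\inf\{n\mid a_n\in S\}.$$

The function $D$ is convex with Lipschitz constant $\alpha$. We have $S=\{D\le0\}=\{p=0\}$ and $\partial S=\{D=0\}$. A step with $\xi_n=1$ is called a *correction*. We write $E_n$ for conditional expectation given $a_1,\dots,a_n$, and $|B|$ for the volume of a set $B$. The letters $c,C$ denote positive constants which may change from line to line.

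The first Lemma is a form of Theorem 3.1 of [5]. Its proof is the perceptron argument of Novikoff [9].

**LEMMA 2.1.** *The sequence $a_n$ converges a.s. to a point $a_\infty\in S$. Almost surely on $\{\tau=\infty\}$, there are infinitely many corrections and $a_\infty\in\partial S$.*

PROOF. Take $a^*\in2S$. Then

$$\|a_{n+1}-a^*\|^2\le\|a_n-a^*\|^2-\gamma_n\xi_n(2\theta-\alpha^2\gamma_n),$$

so $\sum\gamma_n\xi_n$ is bounded by a constant. Hence $a_n$ converges and $E\sum\gamma_np(a_n)<\infty$. Thus $\liminf p(a_n)=0$ a.s. Since $p$ is lower semicontinuous, $p(a_\infty)=0$. The second assertion follows at once. ∎

We call $b\in\partial S$ *smooth* if $b\cdot x=\theta$ for exactly one point $x=x_b$ of $K$. We then put $\sigma=\|x_b\|^2>0$. Smooth points are dense in $\partial S$, because $D$ is differentiable almost everywhere and $\theta-D$ is positively homogeneous.

**LEMMA 2.2.** *Let $b$ be smooth and $0<\varepsilon<1$. There are $\gamma_0>0$ and arbitrarily small open balls $V\subset U$ centred at $b$ with the following properties.*

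(i) *We have $(1-\varepsilon)\sigma\le x\cdot y\le(1+\varepsilon)\sigma$ for all $x,y$ in*
$$K_0=\{x\in K\mid a\cdot x<\theta+\alpha^2\gamma_0\text{ for some }a\in U\}.$$

(ii) *If $a\in U$, $x\in K$, $a\cdot x<\theta$ and $0\le t\le t'\le\gamma_0$, then*
$$(1-\varepsilon)\sigma(t'-t)\le D(a+tx)-D(a+t'x)\le(1+\varepsilon)\sigma(t'-t).$$

(iii) *If $a_N\in V$ and $\gamma_n\le\gamma_0$ for $n\ge N$, then $a_n\in U$ for $N\le n<\tau$.*

PROOF. By compactness, $\{x\in K\mid b\cdot x\le\theta+\eta\}$ shrinks to $x_b$ as $\eta\downarrow0$. For given $\eta$, and for $U$ and $\gamma_0$ small enough, this set contains $K_0$. It also contains any points $y,y'$ attaining the maxima $D(a+tx)$, $D(a+t'x)$. This gives (i). It gives (ii) as well, since the difference in (ii) lies between $(t'-t)\,x\cdot y'$ and $(t'-t)\,x\cdot y$.

If $a_N,\dots,a_{n-1}\in U$ and $D(a_n)>0$, then (ii) yields

$$\|a_n-a_N\|\le\alpha\sum_{l=N}^{n-1}\gamma_l\xi_l\le\frac{\alpha D(a_N)}{(1-\varepsilon)\sigma}\le\frac{\alpha^2\|a_N-b\|}{(1-\varepsilon)\sigma}.$$

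So (iii) follows by induction when $V$ is small. ∎

We use two terms for a point $b\in\partial S$.

- It is a *trap* if every neighbourhood $U$ of $b$ contains a set of positive volume of starting points $a_1$ for which $P\{\tau=\infty,\ a_\infty\in U\}>0$.
- It is *free* if it has a neighbourhood $U$ such that $P\{\tau=\infty,\ a_\infty\in U\}=0$ for every $a_1\in\mathbb R^r$.

Let $P_{N,a}$ refer to the algorithm started from $a$ at time $N$. If $a_1=a$, then $a_N=a$ with probability at least $(1-p(a))^{N-1}$. Hence, when $p<1$ near $b$, we may start at any late time $N$ in proving that $b$ is a trap.

## § 3. A criterion for stopping.

In this section we fix a point $b\in\partial S$ subject to the following condition.

**ASSUMPTION 3.1.** The point $b$ is smooth, and there are $k>1$ and $0<A<\infty$ such that $p(a)/D(a)^k\to A$ as $a\to b$, $a\notin S$.

For a constant gain, stopping is Novikoff's theorem [9]. Bauschke and Tung [3] prove it for a deterministic generalized perceptron with decreasing gains. If $X$ takes finitely many values, it follows from the relation $\liminf p(a_n)=0$ above.

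For related projection methods with infinitely many randomly sampled constraints, Polyak [10] and Kolobov, Reich and Zalas [7] prove stopping when the decreasing parameter is indexed by the number of corrections. Counterexamples in [7] show that this counter cannot always be omitted. The results without a counter in [8] concern finitely many constraints and exclude random sampling. In (1.1) the gain keeps decreasing while the algorithm waits for a correction, and we determine how fast it may do so.

Put

$$I_k=\int_0^\infty\Big(\frac{q}{e^q-1}\Big)^{1/(k-1)}dq,\qquad\Lambda(b)=\frac{I_k^{\,k-1}}{kA\sigma^k},\qquad L_n=n\gamma_n^k(\log\log n)^{k-1}.\tag{3.1}$$

For example, $I_2=\pi^2/6$. We say that the gains *decrease regularly* if

$$n(\gamma_n/\gamma_{n+1}-1)\to\beta\quad\text{for some }0<\beta<\infty.\tag{3.2}$$

**THEOREM 3.1.** *Under Assumption 3.1 the following hold.*

(i) *If $\limsup L_n<\Lambda(b)$, or if $\sum\gamma_n^k<\infty$, then $b$ is a trap.*

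(ii) *If $\liminf L_n>\Lambda(b)$ and (3.2) holds, then $b$ is free.*

The idea is as follows. For critical gains, the number of corrections still needed fluctuates around a level $m$ of order $\log\log n$. In one unit of logarithmic time it falls to zero with probability roughly $e^{-I_km}$. Our test functions are modelled on the quasipotential of Freidlin and Wentzell [4], and the resulting threshold is analogous to that of Hajek [6] for annealing. A further difficulty is that a correction may land just outside $S$ and cause a very long wait.

PROOF. The function $\varphi(q)=q/(e^q-1)$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Define $q(u)$ by $\varphi(q(u))=u^{k-1}$ for $0<u<1$, and put $q(u)=0$ for $u\ge1$. This function is continuous and nonincreasing. Computing the area under its graph in two ways gives

$$\int_0^\infty q(u)\,du=I_k.\tag{3.3}$$

Write $\ell_n=\log\log n$. Once $\varepsilon$ is chosen, we take $U,V,\gamma_0$ as in Lemma 2.2, with $U$ so small that

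$$(1-\varepsilon)AD^k\le p\le(1+\varepsilon)AD^k<1\quad\text{on }U\setminus S.\tag{3.4}$$

*Proof of (i).* Let $a\in V\setminus S$ and let $N$ be large. The event $\tau=n+1$ requires a correction from a point with $D(a_n)\le\alpha^2\gamma_n$. Hence $P_{N,a}\{\tau<\infty\}\le C\sum_{n\ge N}\gamma_n^k$, which settles the case $\sum\gamma_n^k<\infty$.

Now let $\limsup L_n<\Lambda'<\Lambda(b)$. Choose $\varepsilon$ so small that

$$\mu=\{k(1+\varepsilon)^{k+1}A\sigma^k\Lambda'\}^{-1/(k-1)}$$

satisfies $\mu I_k>1$. Put

$$m_n=\mu\ell_n,\qquad h_n=(1+\varepsilon)\sigma\Big(\frac{\Lambda'}{n\ell_n^{k-1}}\Big)^{1/k},\qquad z_n=\frac{D(a_n)}{h_n},\qquad\rho_n=\frac{h_n}{h_{n+1}}.$$

Then $\rho_n=1+(1+o(1))/(kn)$. For $N\le n<\tau$, Lemma 2.2 and (3.4) give

$$z_{n+1}\ge\rho_n(z_n-\xi_n),\qquad p(a_n)\le\frac{z_n}{kn}\Big(\frac{z_n}{m_n}\Big)^{k-1}.\tag{3.5}$$

For $0<\eta<1$ let $w(u)=(1-\eta)\min\{q(u),1/\eta\}$ if $u>0$, and $w(u)=(1-\eta)/\eta$ if $u\le0$. Let $W(u)=\int_0^uw$. By (3.3) we can fix $\eta$ so that $\mu W(1-\eta)>1$. The function $w$ is bounded and uniformly continuous. Since $0<w<q$ on $(0,1)$ and $w(0)>0$, compactness gives

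$$u^{k-1}(e^{w(u)}-1)-w(u)\le-c\qquad(0\le u\le1-\eta).\tag{3.6}$$

Put $F_n(z)=\exp\{-m_nW(z/m_n)\}$. This is nonincreasing in $z$, and it is at least $1$ for $z\le0$. Also $F_{n+1}\le F_n$, because $W$ is concave and $W(0)=0$. For $N\le n<\tau$, write $z=z_n$ and $u=z/m_n$. By (3.5),

$$E_nF_{n+1}(z_{n+1})\le F_n(\rho_nz)\Big\{1+p(a_n)\Big(\frac{F_n(\rho_nz-\rho_n)}{F_n(\rho_nz)}-1\Big)\Big\}.\tag{3.7}$$

If $u>2$, the right-hand side equals $F_n(z)$, since $F_n$ is constant on $[m_n,\infty)$. Uniformly for $0<u\le2$, we have

$$\log\frac{F_n(\rho_nz)}{F_n(z)}=-\frac z{kn}(w(u)+o(1)),\qquad\frac{F_n(\rho_nz-\rho_n)}{F_n(\rho_nz)}=e^{w(u)}+o(1).$$

In this range the right-hand side of (3.7) is therefore at most

$$F_n(z)\exp\Big\{\frac z{kn}\big[u^{k-1}(e^{w(u)}-1)-w(u)+o(1)\big]\Big\}.$$

For $u\le1-\eta$ the exponent is negative, by (3.6). For $1-\eta<u\le2$ it is $O(\ell_n/n)$, while $F_n(z)\le(\log n)^{-\mu W(1-\eta)}$. Thus in all cases

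$$E_nF_{n+1}(z_{n+1})\le F_n(z_n)+\delta_n,\qquad\delta_n=\frac{C\ell_n}{n(\log n)^{\mu W(1-\eta)}},$$

and $\sum\delta_n<\infty$. Stopping at $\tau$, where $F_\tau(z_\tau)\ge1$, we obtain

$$P_{N,a}\{\tau<\infty\}\le F_N(D(a)/h_N)+\sum_{n\ge N}\delta_n.$$

This tends to zero as $N\to\infty$, since $m_N\to\infty$ and $h_Nm_N\to0$. Together with Lemma 2.2 (iii), this proves (i).

*Proof of (ii).* Let $\Lambda(b)<\Lambda'<\liminf L_n$. Choose $\varepsilon$ so small that

$$\mu=\{k(1-\varepsilon)^{k+1}A\sigma^k\Lambda'\}^{-1/(k-1)}$$

satisfies $\mu I_k<1$. This time put

$$z_n=\frac{D(a_n)}{(1-\varepsilon)\sigma\gamma_n},\qquad\rho_n=\frac{\gamma_n}{\gamma_{n+1}},\qquad\lambda_n=n\gamma_n^k.$$

By (3.2), $\gamma_n=n^{-\beta+o(1)}$, so $\liminf L_n>0$ forces $\beta\le1/k$. Hence, for large $n$,

$$c/n\le\rho_n-1\le(1+o(1))/(kn).\tag{3.8}$$

For large $n$ and $a_n\in U\setminus S$, Lemma 2.2 and (3.4) give

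$$z_{n+1}\le\rho_n(z_n-\xi_n),\quad\text{with equality if }\xi_n=0,\tag{3.9}$$

$$p(a_n)\ge\frac{c\lambda_nz_n^k}{n},\qquad p(a_n)\ge\frac{z_n}{kn}\Big(\frac{z_n}{\mu\ell_n}\Big)^{k-1}.\tag{3.10}$$

Let $a_1$ be arbitrary, and let $T_0$ be the first $n\ge N$ with $a_n\notin U\setminus S$. It suffices to prove $P\{T_0=\infty\}=0$ for every large $N$.

By (3.9), a correction with $z_n\le1$ leads into $S$. This happens at most once, so

$$E\sum_{N\le n<T_0}p(a_n)1\{z_n\le1\}\le1.\tag{3.11}$$

If $0<z_n<1/2$ and no correction intervenes, then $z$ grows by the factors $\rho_l$ and passes through $[1/2,1]$. We call the set of times of this passage a *crossing*. By (3.8), the sum of $1/l$ over a crossing is at least a constant $c>0$.

*Step 1.* We show that, a.s. on $\{T_0=\infty\}$,

$$z_n\ge(\log n)^{-4}\quad\text{for all large }n.\tag{3.12}$$

For large $j$ put

$$B_j=\{n\mid2^j\le n<2^{j+1}\},\qquad\gamma=\gamma_{2^j},\qquad t=j^{-2}/\max(1,\lambda_{2^j}).$$

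On $B_j$ we have $c\gamma\le\gamma_n\le\gamma$ and $\gamma_n-\gamma_{n+1}\ge c\gamma2^{-j}$. Call a correction at a time $n\in B_j$, $n<T_0$, a *near miss* if $0<D(a_{n+1})\le t\gamma$.

A near miss must start from a point with $D\le(1+\alpha^2)\gamma$. From the first time in $B_j$ at which this inequality holds, only a bounded number of corrections can occur in $B_j$ before $T_0$, since each lowers $D$ by at least $c\gamma$.

Condition on the past at the beginning of the wait for one of these corrections, and let $a$ be the current point. The probability that the next correction occurs at a given time $n$ with a pattern in $dx$ is at most $1\{a\cdot x<\theta\}P\{X\in dx\}$. For each such $x$, Lemma 2.2 (ii) shows that $D(a+\gamma_nx)$ increases by at least $c\gamma2^{-j}$ when $n$ increases by one. Hence at most $1+Ct2^j$ values of $n\in B_j$ give a near miss. Since $p(a)\le C\gamma^k$, the probability of a near miss in $B_j$ is at most

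$$C(1+t2^j)\gamma^k\le C(\gamma_{2^j}^k+j^{-2}).$$

This is summable in $j$. Therefore, a.s. on $\{T_0=\infty\}$, every correction at a sufficiently late time $n$ leaves

$$z_{n+1}\ge\frac{c}{(\log n)^2\max(1,\lambda_n)}.$$

If $\lambda_n\le\log n$, this gives $z_{n+1}\ge c(\log n)^{-3}$.

Suppose instead that $\lambda_n>\log n$ and $z_{n+1}<1/2$. Then $z_{n+1}\ge c\lambda_n^{-3}$. On $\{T_0=\infty\}$ a crossing follows before the next correction, and its times $l$ satisfy $\gamma_l\ge c\lambda_n^{-3}\gamma_n$. The sequence $l\gamma_l^{k-1/3}$ is eventually increasing, because $\beta(k-1/3)<1$. Hence

$$\lambda_l\ge\lambda_n(\gamma_l/\gamma_n)^{1/3}\ge c.$$

By (3.10), this crossing contributes at least a fixed positive amount to the series in (3.11). So there are a.s. only finitely many corrections of this kind.

Finally, there are infinitely many corrections by Lemma 2.1, and $z_n$ increases between them. This proves (3.12).

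Let $T$ be the first $n\ge N$ at which $a_n\notin U\setminus S$ or $z_n<(\log n)^{-4}$. By Step 1 it remains to prove $P\{T=\infty\}=0$ for every large $N$.

*Step 2.* For large $R$ put $B=\{n\mid e^R\le n<e^{2R}\}$ and $m=\mu\log2R$, so that $\mu\ell_n\le m$ on $B$. For an interval $J$ put

$$\Theta J=\sum_{n\in B,\ n<T}\frac1n\,1\{z_n\in J\}.$$

By (3.10) and (3.11), $E\Theta[1/2,1]\le Cm^{k-1}$.

Consider a maximal run of consecutive times $n\in B$, $n<T$, with $z_n<1/2$. It starts from a value at least $(2R)^{-4}$, and $z$ grows along it by the factors $\rho_n$. So it contributes at most $C\log R$ to $\Theta(0,1/2)$. Any two runs are separated by a crossing. Thus $\Theta(0,1/2)\le C(1+\Theta[1/2,1])\log R$, and

$$E\Theta(0,1]\le C(\log R)^k.\tag{3.13}$$

*Step 3.* For $\eta>0$ put $\kappa=1+\eta$ and

$$w(u)=\max\{q(u/\kappa),\ \eta(1+u)^{-k}\},\qquad W(u)=\int_0^uw\qquad(u>0).$$

Since $W(\infty)\le\kappa I_k+\eta/(k-1)$, we can fix $\eta$ so that $\mu W(\infty)<1$. From $\varphi(w(u))\le\min\{1,(u/\kappa)^{k-1}\}$ we get

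$$u^{k-1}(e^{w(u)}-1)\ge w(u)\max(\kappa,u)^{k-1}.\tag{3.14}$$

Let $F(z)=\exp\{-mW(z/m)\}$ for $z>0$, and $F(z)=1$ for $z\le0$. Then $F$ is nonincreasing, and $(2R)^{-\mu W(\infty)}\le F\le1$.

For $n\in B$, $n<T$, write $z=z_n$, $u=z/m$ and $w=w(u)$. Concavity of $W$ gives

$$F(y)\ge F(z)e^{-w(y-z)}\qquad(y\ge0).\tag{3.15}$$

If $z>1$, then (3.9), (3.10), (3.14) and (3.15) yield

$$E_nF(z_{n+1})\ge F(z)e^{-(\rho_n-1)zw}\{1+p(a_n)(e^w-1)\}\ge F(z)e^{-(\rho_n-1)zw}(1+v),$$

where

$$v=\frac{zw}{kn}\max(\kappa,u)^{k-1}.$$

We have $c/n\le v\le Cm/n$. Indeed, for $u\le\kappa$ we have $\eta(1+\kappa)^{-k}\le zw\le mW(\infty)$, and for $u>\kappa$ we have $knv=m\eta\,u^k(1+u)^{-k}$. In particular $v\to0$ uniformly as $R\to\infty$.

By (3.8), $(\rho_n-1)zw\le(1+o(1))\kappa^{1-k}v$. Since $\kappa^{1-k}<1$, it follows for large $R$ that

$$E_nF(z_{n+1})-F(z_n)\ge cvF(z_n)\ge\frac cnR^{-\mu W(\infty)}\qquad(z_n>1).\tag{3.16}$$

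If $z\le1$, we use $z_{n+1}\le\rho_nz$, (3.15) and $zw\le mW(\infty)$ to get

$$E_nF(z_{n+1})-F(z_n)\ge-Cm/n\qquad(z_n\le1).\tag{3.17}$$

Sum (3.16) and (3.17) over $n\in B$, $n<T$, and take expectations. Since $0\le F\le1$, we obtain from (3.13)

$$cR^{-\mu W(\infty)}E\Theta(1,\infty)\le1+Cm\,E\Theta(0,1]\le C(\log R)^{k+1}.$$

Hence $E\Theta(0,\infty)=o(R)$. But $\Theta(0,\infty)=R+o(1)$ on $\{T=\infty\}$. Therefore $P\{T=\infty\}=0$. ∎

We now apply the criterion to the following class of distributions.

**ASSUMPTION 3.2.** We have $r\ge2$, and $K$ is a convex body whose boundary is of class $C^2$ with positive Gauss curvature $G$. The vector $X$ has a density $g$ whose restriction to $K$ is continuous and positive.

Let $\omega_{r-1}$ be the volume of the unit ball of $\mathbb R^{r-1}$.

**THEOREM 3.2.** *Under Assumption 3.2, every $b\in\partial S$ satisfies Assumption 3.1 with $k=(r+1)/2$, and*

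$$\Lambda(b)=\Big(\frac{I_k}2\Big)^{k-1}\frac{\sqrt{G(x_b)}\,\|b\|^k}{\omega_{r-1}\,g(x_b)\,\|x_b\|^{2k}}.\tag{3.18}$$

*Moreover, the following hold.*

(i) *Suppose that (3.2) holds and $L_n\to L\in[0,\infty]$. Then $P\{\tau<\infty\}=1$ for every $a_1$ if and only if $L=\infty$.*

(ii) *For every $a_1\notin S$ we have $P\{\tau<\infty\}\le C\sum\gamma_n^k$, where $C$ depends only on $\theta$ and the law of $X$. If this series converges, then $P\{\tau=\infty\}>0$ whenever $0<p(a_1)<1$. This is the case for every sequence (1.2) if $r\ge3$.*

PROOF. Since $K$ is strictly convex, every $b$ is smooth. For nonzero $a\notin S$, the set $\{x\in K\mid a\cdot x<\theta\}$ is the cap cut off at depth $h=D(a)/\|a\|$. Comparison with the osculating paraboloid shows that, uniformly in the direction as $h\to0$, its volume is

$$(1+o(1))\int_0^h\frac{\omega_{r-1}(2y)^{k-1}}{\sqrt G}\,dy=(1+o(1))\frac{\omega_{r-1}2^{k-1}h^k}{k\sqrt G}.$$

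Here $G$ is taken at the apex of the cap. Hence

$$A=\frac{\omega_{r-1}2^{k-1}g(x_b)}{k\sqrt{G(x_b)}\,\|b\|^k},$$

which gives (3.18).

If $L=\infty$, every point of $\partial S$ is free. Countably many of the corresponding neighbourhoods cover $\partial S$, so $\tau<\infty$ a.s. by Lemma 2.1.

Suppose that $L<\infty$. Every large sphere about the origin is connected and meets both $S$ and its complement, so $\partial S$ is unbounded. Since $\Lambda(b)\ge c\|b\|^k$, some $b$ has $\Lambda(b)>L$ and is a trap. This proves (i).

If $0<D(a)\le\theta/2$, then $\|a\|\ge\theta/(2\alpha)$, and the cap estimate gives $p(a)\le CD(a)^k$. For $D(a)>\theta/2$ this bound is trivial. As before, it implies $P\{\tau=n+1\}\le C\gamma_n^k$. Summing from $n=1$, or from a late starting time $N$, proves (ii). ∎

REMARK. Under Assumption 3.2, the gains $\gamma_n=cn^{-\beta}$, $0<\beta\le1$, give a.s. stopping from every point exactly when $\beta\le2/(r+1)$.

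For a critical example, let $X$ be uniform on a ball of radius one in $\mathbb R^3$ which does not contain the origin. Let $\gamma_n=c/\sqrt{n\log\log n}$ for large $n$. Then $b$ is a trap if $c<\pi\|b\|/(3\|x_b\|^2)$, and it is free if $c>\pi\|b\|/(3\|x_b\|^2)$.

Theorem 3.1 also applies to a continuous positive density on a polytope in dimension $r\ge2$. Near a smooth $b$ the caps are truncated cones at the vertex $x_b$, so $k=r$.

## § 4. Failure of stopping without smoothness.

For a general convex support, the ratio $p(a)/D(a)^k$ can be unbounded near a given point for every $k>1$. In this section we assume only the following.

**ASSUMPTION 4.1.** We have $r\ge2$, and the bounded vector $X$ has a log-concave density.

This includes the uniform distribution, and any nondegenerate normal distribution, restricted to an arbitrary convex body not containing the origin. A log-concave density is bounded. By Prékopa's theorem [11], the distribution function of every nonzero linear form in $X$ is log-concave.

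We need an estimate for caps on the average. Its proof uses Macbeath regions (see Bárány and Larman [2]). The reciprocal relation between the two volumes in the proof is akin to the one between caps of a body and of its polar in Arya et al. [1].

**LEMMA 4.1.** *If $r\ge2$ and $X$ has a bounded density, then*

$$\int_{0<D(a)\le t}p(a)^2\,da\le Ct^{r+2}\qquad(0<t\le\theta/2).\tag{4.1}$$

PROOF. For $x\in K$ put

$$K_a=\{y\in K\mid a\cdot y<\theta\},\qquad M_x=\{v\mid x\pm v\in K\},\qquad Q_x=\{a\mid D(a)\le t,\ a\cdot x<\theta\}.$$

Write a pair of points of the convex set $K_a$ as $x+v,\ x-v$. This gives $|K_a|^2\le2^r\int_{K_a}|M_x|\,dx$. Since $p(a)\le C|K_a|$, the integral in (4.1) is at most

$$C\int_K|M_x|\,|Q_x|\,dx.\tag{4.2}$$

For $a\in Q_x$ and $v\in M_x$ we have $a\cdot(x\pm v)\ge\theta-t$. Hence

$$\theta-t\le a\cdot x<\theta,\qquad|a\cdot v|\le t.\tag{4.3}$$

Suppose that $Q_x\ne\emptyset$ and $|M_x|>0$. Choose $v_1,\dots,v_{r-1}\in M_x$ maximizing $\Delta=|\det(x,v_1,\dots,v_{r-1})|$. Then $\Delta>0$, and (4.3) gives $|Q_x|\le(2t)^r/\Delta$.

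Let $v=s_0x+\sum_{i\ge1} s_iv_i\in M_x$. Maximality of $\Delta$ gives $|s_i|\le1$ for $i\ge1$, and then (4.3) gives $|s_0|\le2rt/\theta$. Thus $|M_x|\le Ct\Delta$, and the integrand in (4.2) is at most $Ct^{r+1}$.

Finally, if $a\in Q_x$, then $x$ lies within $t/\|a\|\le2\alpha t/\theta$ of a supporting hyperplane of $K$, and hence of $\partial K$. The set of such $x$ has volume at most $Ct$. This proves (4.1). ∎

**THEOREM 4.1.** *Under Assumption 4.1, suppose that $\sum\gamma_n^s<\infty$ for some $s<(r+2)/3$. Then every smooth point of $\partial S$ is a trap. In particular, this holds for every sequence (1.2) if $r\ge5$, and for $\gamma_n=cn^{-\beta}$, $1/2<\beta\le1$, if $r=4$.*

PROOF. Let $b$ be smooth. Choose $\delta>0$ with $s\le(r+2)/(3+\delta)$, and define $\varepsilon$ by $(1+\varepsilon)/(1-\varepsilon)=1+\delta$. Take $U,V,\gamma_0$ as in Lemma 2.2. Since $X$ has a density, $p$ is continuous at $b$, and we may suppose that $p<1$ on $U$.

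Start the algorithm at a large time $N$, with $a_N$ uniform on $V\setminus S$ and independent of the patterns. Let $f_n$ be the density of $a_n$ on the event $\{n<\tau\}$. It vanishes outside $U\setminus S$, by Lemma 2.2 (iii). We claim that, with $C_0=1/|V\setminus S|$,

$$f_n(a)\le C_0\,p(a)^{-1-\delta}\qquad(a\in U\setminus S,\ n\ge N).\tag{4.4}$$

This is clear for $n=N$. Suppose that it holds for $n$, and fix $a\in U\setminus S$. By (1.1),

$$f_{n+1}(a)=(1-p(a))f_n(a)+E\big[f_n(a-\gamma_nX)\,1\{(a-\gamma_nX)\cdot X<\theta\}\big].\tag{4.5}$$

Put $H(u)=P\{a\cdot X<\theta+u\}$ and $t=(1-\varepsilon)\sigma\gamma_n$. Let $x\in K$ satisfy $(a-\gamma_nx)\cdot x<\theta$. Then $x\in K_0$, so Lemma 2.2 (i) gives

$$a\cdot x<\theta+(1+\delta)t.$$

Every $y\in K$ with $a\cdot y<\theta+t$ also lies in $K_0$, and therefore satisfies $(a-\gamma_nx)\cdot y<\theta$. Hence

$$p(a-\gamma_nx)\ge H(t).$$

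The expectation in (4.5) is thus at most $C_0H((1+\delta)t)/H(t)^{1+\delta}$.

Log-concavity gives $H(t)^{1+\delta}\ge H(0)^\delta H((1+\delta)t)$, and $H(0)=p(a)$. Consequently

$$f_{n+1}(a)\le C_0(1-p(a))p(a)^{-1-\delta}+C_0p(a)^{-\delta}=C_0p(a)^{-1-\delta},$$

which proves (4.4).

Let $\Omega_n=\{a\mid0<D(a)\le\alpha^2\gamma_n\}$. Since $\int f_n\le1$, Hölder's inequality, (4.4) and Lemma 4.1 give

$$P\{\tau=n+1\}\le\int_{\Omega_n}pf_n\le\Big(\int_{\Omega_n}p^{3+\delta}f_n\Big)^{1/(3+\delta)}\le\Big(C_0\int_{\Omega_n}p^2\Big)^{1/(3+\delta)}\le C\gamma_n^{(r+2)/(3+\delta)}.$$

The constant does not depend on $N$. For large $N$ the sum over $n\ge N$ is therefore less than one. So $P_{N,a}\{\tau=\infty\}>0$ for a set of $a\in V\setminus S$ of positive volume, and $b$ is a trap. ∎

REMARK. If $r\ge2$ and $\gamma_n\le c_0/n$, a bounded density alone makes every smooth point $b$ a trap. Indeed, the cap $K_a$ has height $D(a)/\|a\|$, and its diameter tends to zero as $a\to b$. Hence $p(a)=o(D(a))$. Put $z_n=nD(a_n)/(\alpha^2c_0)$. For $a_n$ outside $S$ and near $b$, we have

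$$z_{n+1}\ge(1+1/n)z_n-2\xi_n,\qquad(e^2-1)p(a_n)\le z_n/n.$$

So, for small $U$ and large $N$, the process $e^{-z_n}$ is a supermartingale up to $\tau$, and $P_{N,a}\{\tau<\infty\}\le e^{-z_N}<1$ for $a\in V\setminus S$.

We have not decided the case $\lim L_n=\Lambda(b)$ of Theorem 3.1. Nor have we decided whether the conclusion of Theorem 4.1 holds for all sequences (1.2) when $r=3$ or $4$.
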